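# A Round Lower Bound for Parallel SVM Solvers: Pre-determined Overlapping Subsets with Near-Linear Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound on the number of communication rounds needed to train a linear Support Vector Machine (SVM) on $k$ nodes. Each node holds up to half of the $m$ examples. The subsets may overlap in any pattern, but are chosen without looking at the data. A node may compute anything and may broadcast $m^{1+o(1)}$ bits per round. Fix $k$, $\epsilon$ and $\delta\le 1/2$, and let $m\to\infty$ in dimension $3m$. Even if the Gram matrix is within $\delta$ of the identity, accuracy $\epsilon$ requires
$$\Omega\left(\frac{\log(1/\epsilon)}{\log(1/\delta)+\log\log(2k)}\right)$$
rounds in the worst case. On these problems the two-node Parallel Decomposition Solver of Hazan, Man and Shashua takes $O(\log(1/\epsilon))$ rounds, so this bound can be improved by at most a doubly logarithmic factor in $k$. Our bound is tight for balanced disjoint subsets, and also for overlapping subsets when $\delta\le 1/\log k$. For the squared loss, by contrast, $O(1+\log(1/\epsilon)/(\log(1/\delta)\log k))$ rounds suffice.

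## 1. Introduction

The Parallel Decomposition Solver (PDS) of Hazan, Man and Shashua [8] gives each node a pre-determined subset of the training set. It alternates local SVM solves with an exchange of vectors, and converges in $O(\log(1/\epsilon))$ rounds. Its authors compare this rate with the $O(\log\log(1/\epsilon))$ rate of Newton-type methods. They also allow the subsets to overlap, although their analysis draws no benefit from overlap.

Overlap is a natural way to try to close the gap between the two rates. For a well-conditioned least squares problem, a polynomial in $1/\epsilon$ number of nodes, each holding half of the data, can finish in a constant number of rounds (Sec. 3). The SVM dual differs from least squares only by its box constraints.

We show that the box constraints rule out such a gain. With pre-determined subsets, near-linear messages and sufficiently many examples, the same cluster needs $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds for a well-conditioned SVM. A cluster of fixed size needs $\Omega(\log(1/\epsilon))$ rounds.

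The features of the bound are: (i) it makes no assumption on the local solvers, the content of the messages or the way they are combined, (ii) it covers every pattern of overlap, including subsets redrawn at random in each round, (iii) it holds for nearly orthonormal examples, so ill-conditioning plays no part, and (iv) it applies to both primal and dual accuracy.

The result is asymptotic in $m$, and our proof needs $m$ to be doubly exponential in the number of rounds. It does not cover subsets chosen by inspecting the data, or kernel implementations in which every node can read every example.

### 1.1. Previous Work

The relevant work falls into four groups: (i) dual decomposition solvers, (ii) round lower bounds for restricted algorithms, (iii) lower bounds on communicated bits, and (iv) multiparty protocols and layered networks, from which we borrow techniques.

**Dual decomposition:** on a partition of the data, the PDS update coincides with that of the later CoCoA+ method [11], run with exact local solves and its safe scaling parameter. These works prove upper bounds.

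**Restricted algorithms:** the closest work is by Arjevani and Shamir [1]. They prove round lower bounds for an adversarial split of the data, assuming that new iterates obey a span condition. Without that assumption they treat a single round, and they ask for assumption-free bounds for several rounds. Lee et al. [10] allow random allocation with replication, for a class of first-order methods. Other bounds allow arbitrary randomized algorithms but restrict access to an oracle: gradients and proximal steps of individual components [18], or matrix-vector products [6, 13]. These results capture the dependence on a large condition number, which we do not study. In the well-conditioned case we remove the restrictions on the algorithm and allow arbitrary overlap.

**Communicated bits:** Tsitsiklis and Luo [15] show that convex minimization in dimension $n$ needs $\Omega(n\log(1/\epsilon))$ bits. That many bits fit in one of our messages. Vempala, Wang and Woodruff [16] study the total communication for linear systems, regression and linear programs. Assadi, Karpov and Zhang [2] prove trade-offs between rounds and sublinear communication for exact linear programming in low dimension. Here the accuracy is fixed, and each message may be longer than the solution.

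**Techniques:** counting repeated simultaneous messages over a grid of inputs follows Babai et al. [3]. Our iterated use of Jensen's inequality is a form of the argument of Babai, Nisan and Szegedy [4]. Eliminating a round by multiplying the number of instances follows Viola and Wigderson [17]. Xie and Seung [19] use the fact that a symmetric network with weak feedback is nearly feed-forward. Poole et al. [12] study how random layers decorrelate their inputs. Our contribution is to embed such a network in a well-conditioned SVM, and to eliminate all the messages of a round using one stage of the network, although they are longer than its state.

## 2. The Lower Bound for Distributed SVM

Given examples $\mathbf x_i\in\mathbb R^n$ with labels $y_i=\pm1$, let $Q$ have columns $\mathbf z_i=y_i\mathbf x_i$, $i=1,\dots,m$. The SVM objective is
$$P(\mathbf w)=\frac C2\|\mathbf w\|^2+\frac1m\sum_{i=1}^m\max(0,1-\mathbf z_i^\top\mathbf w).\tag{1}$$
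We take $C=1/m$, one of the values used in [8]. After multiplying the dual variables by $m$, the dual problem is
$$\min_{\mathbf a\in[0,1]^m} f(\mathbf a),\qquad f(\mathbf a)=\tfrac12\|Q\mathbf a\|^2-\mathbf 1^\top\mathbf a,\tag{2}$$
and $\mathbf w^*=Q\mathbf a^*$. An *$\epsilon$-accurate solution* is either a vector $\mathbf w$ with $P(\mathbf w)-P(\mathbf w^*)\le\epsilon$, or a feasible $\mathbf a$ with $f(\mathbf a)-f(\mathbf a^*)\le\epsilon m$.

Write $E=Q^\top Q-I$. A training set is *$\delta$-conditioned* if $n=3m$ and $\|E\|\le\delta$ in spectral norm.

**Definition 1 ($(k,p)$-protocol).** Using public randomness independent of the data, choose index sets $S_j^t\subset\{1,\dots,m\}$ of size at most $pm$, for $j\le k$ and $t\le T$.

1. For $t=1,\dots,T$:
   - (a) *Parallel step:* node $j$ computes a message from the examples in $S_j^t$, all messages of earlier rounds and the public randomness. Any measurable function is allowed.
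   - (b) *Message passing:* all $k$ messages are broadcast.
2. The output is any measurable function of the messages and the public randomness.

If the subsets change, a node retains only what was broadcast. For fixed subsets this is no restriction. The effect of overlap is measured by
$$R=\left\lceil\frac{\ln(4k)}{\ln\big(1/(2p-p^2)\big)}\right\rceil .\tag{3}$$

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Fix $k\ge2$, $0<p<1$, $0<\delta\le1/2$ and $T\ge1$, and let $\epsilon\le(\delta/R)^{c_0T}$. For all sufficiently large $m$, no $T$-round $(k,p)$-protocol with messages of at most*
$$m^{1+(4k)^{-(T+1)}}$$
*bits returns an $\epsilon$-accurate solution with probability at least $1/2$ on every $\delta$-conditioned training set.*

Thus messages of $m^{1+o(1)}$ bits force
$$T>\frac{\log(1/\epsilon)}{c_0\log(R/\delta)}.\tag{4}$$
For $p=1/k$ we have $R=O(1)$. For any fixed $p<1$ we have $R=O(\log k)$.

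The proof has two parts. Sec. 2.1 makes the SVM carry out a sequential computation, and Sec. 2.2 shows that each round advances this computation by at most one step.

### 2.1. Using the Box Constraints to Compute

Set
$$\rho=\tfrac1{5120},\quad \eta=\tfrac1{32},\quad \lambda=\sqrt{\ln(4R)/\rho},\quad A=\lceil720\lambda R/\eta\rceil,\quad\theta=\delta A^{-9}.$$
A *table* $G$ is an $MR\times M$ matrix with rows $\mathbf g_{ir}$, where $i\le M$ and $r\le R$. It is *regular* if $\|G\|\le3\sqrt{RM}$. A standard Gaussian table is regular with probability at least $1-e^{-M/2}$ [5]. A table defines a map of $\mathbb R^M$ by
$$F_G(\mathbf h)_i=\cos\Big(\frac{\lambda}{\sqrt M}\sum_{r=1}^R\mathbf g_{ir}^\top\mathbf h\Big).\tag{5}$$

**Proposition 1.** *Fix $D\ge1$, let $m$ be large and put $M=\lfloor m/(8DA^2)\rfloor$. Tables $G_1,\dots,G_D$ can be encoded in a training set of $m$ examples in $\mathbb R^{3m}$ so that each row determines its own pair of examples, at fixed positions, and all other examples are fixed. If the tables are regular, then:*

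*(a) The training set is $\delta$-conditioned.*

*(b) There are states $\mathbf h_0,\dots,\mathbf h_D\in\mathbb R^M$, with $\mathbf h_t$ a function of $G_1,\dots,G_t$ only, such that*
$$\|\mathbf h_0-\mathbf 1\|\le\eta\sqrt M,\qquad\|\mathbf h_t-F_{G_t}(\mathbf h_{t-1})\|\le\eta\sqrt M.\tag{6}$$

*(c) A decoder that does not know the tables turns any $\theta^{5D+3}$-accurate solution into a vector within $\eta\sqrt M$ of $\mathbf h_D$.*

The proof is in Appendix A. The maps $F_G$ amplify errors, so the states need not stay close to the exact orbit. What matters is that the error at step $t$ does not depend on later tables.

### 2.2. Incorporating Overlap

Consider a protocol whose input consists of $T+1$ tables, and in which each node sees a prescribed set of rows in each round. Call an index $i$ *split in round $t$* if no node sees all $R$ rows $\mathbf g_{i1},\dots,\mathbf g_{iR}$ of $G_t$ in that round.

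**Proposition 2.** *Fix $k,R,T$, and let $G_1,\dots,G_{T+1}$ be independent standard Gaussian tables. Let the states be as in Proposition 1(b). Suppose a deterministic $T$-round protocol uses messages of $O(M^{1+(4k)^{-(T+1)}})$ bits, and at least $M/2$ indices are split in each round. Then, for large $M$, the probability that all tables are regular and the output is within $\eta\sqrt M$ of $\mathbf h_{T+1}$ is less than $1/3$.*

The proof is in Appendix B.

**Proof of Theorem 1:** Put $D=T+1$. Since $A=O(R^2)$ and $R/\delta\ge2$, we can choose $c_0$ so that $(\delta/R)^{c_0T}\le\theta^{5D+3}$. Suppose that a protocol as in the theorem exists. Run it on the training set of Proposition 1, with Gaussian tables and with the examples in uniformly random order. Say that a node sees a row if it holds either of the row's two examples.

Fix the public randomness, a round $t$ and an index $i$. If the $2R$ relevant positions were independent, a given node would see all $R$ rows with probability at most $(2p-p^2)^R\le1/(4k)$. The index would then be split with probability at least $3/4$. The $4R$ positions belonging to two indices are within $O(R^2/m)$ of independent in total variation. By Chebyshev's inequality, with probability $1-o(1)$ at least half of the indices are split in each of the $T$ rounds.

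With probability at least $1/2-o(1)$, this event occurs, the tables are regular and the protocol succeeds. Hence we can fix the order and the public randomness so that the splitting condition holds and the other two events have joint probability at least $1/3$. Applying the decoder contradicts Proposition 2. □

## 3. Convergence Rate Analysis

We compare eqn. 4 with three upper bounds. The arguments are standard. The third assigns each term of a low-degree polynomial to a node that can evaluate it, as in [7].

**Proposition 3.** *On $\delta$-conditioned training sets with $\delta\le1/2$:*

*(a) PDS on a partition into $k$ subsets, in exact arithmetic, is $\epsilon$-accurate after $\lceil3k\ln(1/\epsilon)\rceil$ rounds.*

*(b) For any fixed subsets covering the data, $O(1+\log(1/\epsilon)/\log(1/\delta))$ rounds suffice.*

*(c) Replace the hinge loss by $\frac12(1-\mathbf z_i^\top\mathbf w)^2$. If $k=2^{s+1}-2$, $p=1/2$ and $2^s$ divides $m$, then $O(1+\log(1/\epsilon)/(s\log(1/\delta)))$ rounds suffice.*

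*In (b) and (c), messages have $O(m\log m)$ bits for fixed $k$ and $\epsilon$.*

**Proof:** (a) Let $H=Q^\top Q$, and let $H_0$ be its block-diagonal part. In our scaling, node $j$ of PDS minimizes $\frac k2\|Q_j\mathbf a_j'-\mathbf d_j\|^2-\mathbf 1^\top\mathbf a_j'$ over the box, where $\mathbf d_j=Q_j\mathbf a_j-Q\mathbf a/k$. A round therefore takes the feasible step $\mathbf v$ that minimizes
$$f(\mathbf a)+\nabla f(\mathbf a)^\top\mathbf v+\tfrac k2\mathbf v^\top H_0\mathbf v.$$
We have $H\preceq kH_0\preceq3kH$. The first inequality shows that this expression bounds $f(\mathbf a+\mathbf v)$ from above. The second, with $\mathbf v=(\mathbf a^*-\mathbf a)/(3k)$, shows that the gap shrinks by a factor $1-1/(3k)$. The initial gap is at most $m$.

(b) Let clip denote projection onto $[0,1]^m$. The optimum is the fixed point of the $\delta$-contraction
$$\mathbf a\mapsto\operatorname{clip}(\mathbf 1-E\mathbf a)=\operatorname{clip}(\mathbf 1+\mathbf a-Q^\top\mathbf w),\qquad \mathbf w=Q\mathbf a.$$
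Give each example one owner. In each round a node updates the coordinates it owns and broadcasts their contribution to $\mathbf w$. After $T$ rounds $\|\mathbf w-\mathbf w^*\|=O(\delta^T\sqrt m)$. The function $P$ is $O(m^{-1/2})$-Lipschitz on the relevant ball.

(c) Divide the examples into equal groups indexed by $\mathbb F_2^s$, and give each node the groups in one affine hyperplane. Any $s$ groups then share a node. Since $QQ^\top=\sum_gQ_gQ_g^\top$, every term in the expansion of $(QQ^\top)^l\mathbf v$, for a known $\mathbf v$ and $l\le s$, can be evaluated by some node. Assign each term to one such node, and let every node broadcast its $s$ partial sums. In $T$ rounds this gives $(QQ^\top)^lQ\mathbf 1$ for all $l<sT$. These vectors determine the first $sT$ terms of the Neumann series for $\mathbf w^*=Q(2I+E)^{-1}\mathbf 1$, whose remainder has norm $O(\delta^{sT}\sqrt m)$.

In (b) and (c), rounding errors are amplified by a factor independent of $m$, so $O(\log m)$ bits per entry suffice. □

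Part (b) matches eqn. 4 whenever $\log R=O(\log(1/\delta))$. This includes balanced partitions for every $\delta\le1/2$. It also includes overlapping halves when $\delta\le1/\log k$. In that case $k$ nodes save only a constant factor over two nodes with disjoint halves.

## 4. Summary

We have shown that, with pre-determined subsets, near-linear messages and sufficiently many examples, the logarithmic rate of PDS is optimal on well-conditioned problems for every fixed cluster size. No choice of local computation gives a doubly logarithmic rate uniformly in $m$. With $k$ overlapping halves of the data, the number of rounds falls by at most a factor $O(\log\log k)$. For constant $\delta$, we do not know whether this factor can be attained. Data-dependent subsets and messages of nearly quadratic length also remain open.

## A. Derivation of the Hard Training Sets

We prove Proposition 1. Put $\kappa=\theta A^3=\delta A^{-6}$.

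**A layered network.** Let $\psi$ be the continuous piecewise linear function with knots $q/A$, for integers $|q|\le A^2$, that equals the cosine at the interior knots and vanishes for $|s|\ge A$. Then $|\psi|\le1$, $\psi(0)=1$, and $|\psi(s)-\cos s|\le1/A$ for $|s|\le A/2$. In terms of its slope jumps,
$$\psi(s)=\sum_qc_q(s-q/A)_+,\qquad\sum_qc_q=0,\qquad|c_q|\le2A.$$
The linear map $(\Psi\mathbf v)_i=\sum_qc_qv_{iq}$ satisfies $\|\Psi\|\le4A^2$ and $\Psi\mathbf 1=0$.

We use layers $l=0,\dots,2D$. Even layers have units $(i,q)$ and odd layers have units $(i,r,\pm)$. There are at most $8DA^2M\le m$ units. With $\mathbf g_{ir}$ the rows of $G_t$, define maps $V_l$ from layer $l-1$ to layer $l$ by
$$(V_{2t-1}\mathbf v)_{ir\pm}=\pm\frac{\mathbf g_{ir}^\top\Psi\mathbf v}{\sqrt M},\qquad(V_{2t}\mathbf v)_{iq}=\lambda\sum_r(v_{ir+}-v_{ir-}).$$
For regular tables $\|V_l\|\le A^3$. Moreover,
$$V_l\mathbf 1=0\ \text{ for all }l,\qquad V_l^\top\mathbf 1=0\ \text{ for odd }l.\tag{7}$$
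For even $l$, the entries of $V_l^\top\mathbf 1$ are $\pm\lambda(2A^2+1)$, of magnitude at most $A^3$.

Let $\boldsymbol\beta_l$ have entries $-q/A$ for even $l$, and let $\boldsymbol\beta_l=0$ for odd $l$. Define $\mathbf b$ layer by layer as $\mathbf b_l=\theta^{l+1}\boldsymbol\beta_l$.

**The examples.** Each unit becomes one example. A unit $\nu$ of an even layer gets three coordinate vectors of its own, and
$$\mathbf z_\nu=\sqrt{\tfrac12+b_\nu}\;\mathbf e_\nu+\tfrac12\mathbf e'_\nu+\tfrac12\mathbf e''_\nu .$$
A unit $\mu$ of an odd layer $l$ gets one coordinate vector of its own, and
$$\mathbf z_\mu=\sqrt{1+\theta(V_{l+1}^\top\mathbf 1)_\mu}\;\mathbf e_\mu-2\theta\sum_{\nu\in\text{layer }l-1}(V_l)_{\mu\nu}\mathbf e''_\nu-2\theta\sum_{\nu\in\text{layer }l+1}(V_{l+1})_{\nu\mu}\mathbf e'_\nu .$$
The remaining examples are fresh coordinate vectors. They do not interact with the others, and we ignore them. Choose any labels and set $\mathbf x_i=y_i\mathbf z_i$. At most $3m$ coordinates are used. A row $\mathbf g_{ir}$ of $G_t$ enters only the two examples $(i,r,\pm)$ of layer $2t-1$.

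The matrix $E$ is block tridiagonal, with $E_{l,l-1}=-\theta V_l$ and
$$E_{ll}=\begin{cases}\operatorname{diag}(\mathbf b_l)&l\text{ even},\\ \theta\operatorname{diag}(V_{l+1}^\top\mathbf 1)+4\theta^2(V_lV_l^\top+V_{l+1}^\top V_{l+1})&l\text{ odd}.\end{cases}$$
Hence $\|E\|\le2\kappa+\kappa+8\kappa^2\le4\kappa\le\delta$, which proves (a).

Eqn. 7 gives $E\mathbf 1=\mathbf b$. Substituting $\mathbf u=\mathbf 1-\mathbf a$ turns eqn. 2 into the minimization of $\frac12\mathbf u^\top(I+E)\mathbf u-\mathbf b^\top\mathbf u$ over the box. Its solution is the fixed point of $\mathbf u\mapsto\operatorname{clip}(\mathbf b-E\mathbf u)$.

**The states.** Let $\mathcal T_l$ apply this map on layers $0,\dots,l$ and set later layers to zero. It is a $4\kappa$-contraction. Denote its fixed point by $\mathbf u^{(l)}$, and put $\mathbf u^{(-1)}=0$. Define
$$\mathbf v_l=\theta^{-(l+1)}\mathbf u^{(l)}_l,\qquad\mathbf h_t=\Psi\mathbf v_{2t}.$$
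The blocks of $E$ on layers $0,\dots,2t$ involve only $G_1,\dots,G_t$, so the same is true of $\mathbf h_t$. Also, $\mathbf u^{(2D)}$ solves the full problem.

The vector $\mathcal T_l(\mathbf u^{(l-1)})$ differs from $\mathbf u^{(l-1)}$ only on layer $l$. There it equals $\theta^{l+1}\tilde{\mathbf v}_l$, where $\tilde{\mathbf v}_l$ is the entrywise projection of $\boldsymbol\beta_l+V_l\mathbf v_{l-1}$ onto $[0,\theta^{-(l+1)}]$. For $l=0$ the second term is absent. The error estimate for a contraction gives
$$\|\mathbf v_l-\tilde{\mathbf v}_l\|\le\frac{4\kappa}{1-4\kappa}\|\tilde{\mathbf v}_l\|\le6\kappa\|\tilde{\mathbf v}_l\|.\tag{8}$$
For $l=0$ we have $\Psi\tilde{\mathbf v}_0=\psi(0)\mathbf 1$ and $\|\tilde{\mathbf v}_0\|\le2A^2\sqrt M$. Thus $\|\mathbf h_0-\mathbf 1\|\le48\kappa A^4\sqrt M\le\eta\sqrt M$.

Assume inductively that $\|\mathbf h_{t-1}\|\le2\sqrt M$. Put $s_{ir}=\mathbf g_{ir}^\top\mathbf h_{t-1}/\sqrt M$, so that
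$$\|\tilde{\mathbf v}_{2t-1}\|\le\|\mathbf s\|\le6\sqrt{RM}.$$
Let $\hat{\mathbf v}=(\boldsymbol\beta_{2t}+V_{2t}\tilde{\mathbf v}_{2t-1})_+$. Its norm is at most $8A^3\sqrt{RM}$. Its entries are at most $A+\lambda R\theta^{-2t}\le\theta^{-(2t+1)}$, so the upper end of the projection interval does not affect it. Applying eqn. 8 to the two layers gives
$$\|\tilde{\mathbf v}_{2t}-\hat{\mathbf v}\|\le36\kappa A^3\sqrt{RM},\qquad\|\mathbf v_{2t}-\tilde{\mathbf v}_{2t}\|\le54\kappa A^3\sqrt{RM}.$$
Therefore
$$\|\mathbf h_t-\Psi\hat{\mathbf v}\|\le360\kappa A^5\sqrt{RM}\le\tfrac12\eta\sqrt M.$$

Now $(\Psi\hat{\mathbf v})_i=\psi(\lambda\sum_r\bar s_{ir})$, where $\bar s_{ir}$ is $s_{ir}$ truncated to $[-\theta^{-2t},\theta^{-2t}]$. If $\lambda\sum_r|s_{ir}|\le A/2$, no truncation occurs and this value is within $1/A$ of $F_{G_t}(\mathbf h_{t-1})_i$. Every other index satisfies $\sum_rs_{ir}^2\ge A^2/(4\lambda^2R)$. There are at most $144\lambda^2R^2M/A^2$ such indices, each with error at most 2. Hence
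$$\|\Psi\hat{\mathbf v}-F_{G_t}(\mathbf h_{t-1})\|\le25\lambda R\sqrt M/A\le\tfrac12\eta\sqrt M.$$
This proves eqn. 6. It also gives $\|\mathbf h_t\|\le2\sqrt M$, which completes the induction and proves (b).

**Decoding.** Since $I+E\succeq I/2$, an $\epsilon$-accurate dual solution satisfies $\|\mathbf a-\mathbf a^*\|^2\le4m\epsilon$. An $\epsilon$-accurate primal solution satisfies $\|\mathbf w-\mathbf w^*\|^2\le2m\epsilon$. For a unit $\nu$ of the last layer, the coordinate of $\mathbf w^*$ along $\mathbf e_\nu$ is $a^*_\nu\sqrt{1/2+b_\nu}$, and the square root is a known number exceeding $1/2$.

In either case we recover the last layer of $\mathbf u^{(2D)}$ within $3\sqrt{m\epsilon}$ without knowing the tables. Apply $\theta^{-(2D+1)}\Psi$ to this estimate. With $m\le16DA^2M$ and $\epsilon=\theta^{5D+3}$, the error in $\mathbf h_D$ is at most
$$48A^3\sqrt D\,\theta^{(D+1)/2}\sqrt M\le48A^{-3/2}\sqrt M\le\eta\sqrt M.$$
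This proves (c). □

## B. Derivation of the Round Elimination Bound

We prove Proposition 2. Write $\|\cdot\|_*$ for the sum of the singular values. It is at most the sum of the norms of the rows. We use two published facts.

* **Gaussian concentration [9].** An $\ell$-Lipschitz function of a standard Gaussian vector falls more than $s$ below its median with probability at most $e^{-s^2/(2\ell^2)}$.
* **Restricted invertibility ([14], with parameter $1/2$).** If an $N\times N$ matrix satisfies $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\ge4\rho N$, then it has a principal submatrix of order at least $\lfloor\rho N\rfloor$ that is $\succeq\rho I$.

### B.1. A Grid of Tables

Fix a round $t$. Let $J(i,r)$ be the set of nodes that do not see row $(i,r)$ of $G_t$ in that round. For an integer $L\ge1$, put $\Lambda=L^k$.

Draw an independent standard Gaussian vector $\mathbf g(i,r,\chi)$ for every $(i,r)$ and every $\chi\in[L]^{J(i,r)}$. For $\omega\in[L]^k$, let $G^\omega$ be the table with rows $\mathbf g(i,r,\omega|_{J(i,r)})$. Each $G^\omega$ is a standard Gaussian table, and node $j$'s view of it does not depend on $\omega_j$. If $i$ is split, then $\bigcup_rJ(i,r)=[k]$.

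The following lemma shows that the outputs of these tables are far from every low-dimensional subspace, although the nodes' views repeat.

**Lemma 1.** *Let $\mathbf h^1,\dots,\mathbf h^K$ be fixed vectors with Gram matrix $\succeq\rho MI$. Suppose at least $M/2$ indices are split and $N=K\Lambda$ satisfies $N^2\le10^{-4}M$. Let $X$ be the $N\times M$ matrix with rows $F_{G^\omega}(\mathbf h^u)$, and let $Y$ be a fixed matrix with entries in $[-1,1]$. Then*
$$\Pr\big[\|X-Y\|_*<N\sqrt M/8\big]\le e^{-\gamma KM},\qquad\gamma=\frac1{128R\ln(4R)}.$$

**Proof:** For each Gaussian row $\mathbf g$, the vector $(\mathbf g^\top\mathbf h^u/\sqrt M)_{u\le K}$ has covariance $\succeq\rho I$. Represent it as $\sqrt\rho\,\boldsymbol\xi+\boldsymbol\zeta$, where $\boldsymbol\xi$ is standard Gaussian and independent of $\boldsymbol\zeta$. Condition on all the vectors $\boldsymbol\zeta$. With $\sigma^2=\lambda^2\rho=\ln(4R)$,
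$$X_{(u,\omega),i}=\cos\Big(\phi_{ui\omega}+\sigma\sum_r\xi(u,i,r,\omega|_{J(i,r)})\Big),$$
where the phases $\phi$ are fixed. The groups of entries belonging to different pairs $(u,i)$ are independent.

Fix $u$ and a split index $i$. For $U\subset[R]$, let $B_U(\omega,\omega')$ be 1 if $\omega$ and $\omega'$ agree on $\bigcup_{r\in U}J(i,r)$, and 0 otherwise. Each $B_U$ is positive semidefinite, and $B_{[R]}=I$. The Gaussian arguments at $\omega$ and $\omega'$ have covariance $c=\sigma^2\sum_rB_{\{r\}}(\omega,\omega')$. The two cosines therefore have covariance
$$(4R)^{-R}\big[\cos\phi_\omega\cos\phi_{\omega'}(\cosh c-1)+\sin\phi_\omega\sin\phi_{\omega'}\sinh c\big].\tag{9}$$
Entrywise, $e^{\pm c}=\sum_U(e^{\pm\sigma^2}-1)^{|U|}B_U$. Thus $\cosh c-1$ and $\sinh c$ are combinations of the matrices $B_U$, $U\ne\emptyset$, with the nonnegative coefficients
$$\tfrac12(4R-1)^{|U|}\big(1\pm(-4R)^{-|U|}\big).$$
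Keeping only $U=[R]$, the matrix in eqn. 9 is at least
$$\tfrac12\big(1-\tfrac1{4R}\big)^{R+1}I\succeq\tfrac14I.$$

Put $Z=X-Y$. Summing over the split columns gives $\mathbb E\,ZZ^\top\succeq(M/8)I$. The columns of $Z$ are independent and its entries are bounded by 2, so
$$\mathbb E\|ZZ^\top-\mathbb E\,ZZ^\top\|_F^2\le16MN^2.$$
By Markov's inequality, $ZZ^\top\succeq(M/16)I$ with probability at least $1-4096N^2/M>1/2$. Hence the median of $\|Z\|_*$ is at least $N\sqrt M/4$.

Each entry of $X$ involves $R$ variables $\xi$, and each variable enters at most $\Lambda$ entries. So $X$ is $\sigma\sqrt{R\Lambda}$-Lipschitz in Frobenius norm, and $\|Z\|_*$ is $\sigma\sqrt{R\Lambda N}$-Lipschitz. Gaussian concentration with $s=N\sqrt M/8$ gives the claim. □

### B.2. Eliminating One Round

Call an input *good* if its tables are regular and the protocol's output is within $\eta\sqrt M$ of $\mathbf h_{T+1}$. Let $B\ge3$ bound the message length, so that a message takes at most $e^B$ values.

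A *branch of level $t$* consists of fixed tables $G_1,\dots,G_t$ and a fixed transcript of the first $t$ rounds. A *bundle* of level $t$, size $K$ and cost $\Delta$ consists of $K$ branches and one set $\mathcal A$ of values of $(G_{t+1},\dots,G_{T+1})$, such that:

1. $\Pr[\mathcal A]\ge e^{-\Delta}$.
2. Completing any branch by any element of $\mathcal A$ gives a good input that produces the branch's transcript.
3. The states $\mathbf h_t$ of the branches have Gram matrix $\succeq\rho MI$.

The *rate* of the bundle is $\tau=(\Delta+1)/(KM)$.

**Lemma 2.** *Let $1\le t\le T$, and take a bundle of level $t-1$, size $K$ and rate $\tau$. Choose $L\ge2$, and put $\Lambda=L^k$ and $N=K\Lambda$. If $\Lambda\tau\le\gamma$ and $2/\rho\le N\le10^{-2}\sqrt M$, then there is a bundle of level $t$, size at most $N$ and rate*
$$\tau'\le\frac2\rho\Big(\tau+\frac{kB}{LM}\Big).\tag{10}$$

**Proof:** Form the grid of tables for round $t$, and draw the later tables $G_{>t}$ independently of it. Let $\mathcal E_j$ be the event that $(G^\omega,G_{>t})\in\mathcal A$ for all $\omega\in[L]^j\times\{1\}^{k-j}$.

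Condition on $G_{>t}$ and on all vectors $\mathbf g(i,r,\chi)$ with $j\notin J(i,r)$. Every other vector carries the index $\omega_j$. The $L$ subfamilies with $\omega_j=1,\dots,L$ are therefore conditionally independent and identically distributed. Jensen's inequality gives $\Pr[\mathcal E_j]\ge\Pr[\mathcal E_{j-1}]^L$, and hence
$$\Pr[\mathcal E_k]\ge e^{-\Lambda\Delta}.$$

Apply Lemma 1 to the states of the bundle, with $Y=0$. Since $\Lambda\tau\le\gamma$, its failure probability is at most $e^{-\Lambda\Delta-1}$. We can therefore fix the grid so that
$$\|X\|_*\ge N\sqrt M/8,\qquad\Pr_{G_{>t}}[\mathcal E_k]\ge e^{-\Lambda\Delta-1}.$$

Extend each branch $u$ by each table $G^\omega$. On $\mathcal E_k$, the first $t-1$ rounds of the extension $(u,\omega)$ produce the transcript of $u$. Node $j$'s message in round $t$ then does not depend on $\omega_j$. Consequently all round-$t$ messages, over all $N$ extensions, are specified by a list of only $kN/L$ messages.

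Restrict $G_{>t}$ to the part of $\mathcal E_k$ on which this list takes its most likely value. We obtain $N$ branches satisfying conditions 1 and 2, with cost
$$\Delta'=\Lambda\Delta+1+kNB/L.$$

It remains to restore condition 3. Let $W$ have the new states as its rows. By eqn. 6, these rows have norm at most $2\sqrt M$ and are within $\eta\sqrt M$ of the rows of $X$. The singular values $s_1,\dots,s_N$ of $W/\sqrt M$ thus satisfy $\sum s_l\ge N/16$ and $\sum s_l^2\le4N$. By the Cauchy–Schwarz inequality,
$$\sum_l\min(s_l,1)^2\ge\frac{(\sum_ls_l)^2}{\sum_l\max(s_l,1)^2}\ge\frac N{1280}=4\rho N.$$
Let $\Gamma$ be $WW^\top/M$ with its eigenvalues truncated at 1. Then $\Gamma\preceq WW^\top/M$, and restricted invertibility selects at least $\rho N/2$ branches satisfying condition 3. Finally, $\Delta'+1\le\Lambda(\Delta+1)+kNB/L$, which gives eqn. 10. □

### B.3. Proof of Proposition 2

Suppose that good inputs have probability at least $1/3$. Since $\|\mathbf h_0\|^2\ge\rho M$, they form a bundle of level 0, size 1 and rate $\tau_0=O(1/M)$. Constants below may depend on the fixed parameters, but not on $M$.

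Put $e_t=(4k)^{-t}$, so that $B=O(M^{1+e_{T+1}})$. Apply Lemma 2 for $t=1,\dots,T$ with $L_t=\lceil M^{e_t}\rceil$. By induction, eqn. 10 gives
$$\tau_t=O(M^{e_{T+1}-e_t}).$$
The hypotheses of the lemma hold at every step for large $M$. Indeed, $L_1^k\tau_0=O(M^{-3/4})$, and for $1\le t<T$,
$$L_{t+1}^k\tau_t=O(M^{e_t/4+e_{T+1}-e_t})=O(M^{-e_t/2}).$$
The values of $N$ tend to infinity and are at most $\prod_tL_t^k=O(M^{1/3})$.

We reach a bundle of level $T$ whose rate tends to zero. Each of its $K$ branches has a complete transcript, and hence a fixed output. Let $Y$ have these outputs as its rows, with entries truncated to $[-1,1]$. Let $X$ have the rows $F_{G_{T+1}}(\mathbf h_T^u)$.

For $G_{T+1}\in\mathcal A$, goodness and eqn. 6 place each row of $Y$ within $2\eta\sqrt M$ of the corresponding row of $X$. Thus $\|X-Y\|_*\le K\sqrt M/16$ on $\mathcal A$. Apply Lemma 1 with $L=1$ and every $J(i,r)=[k]$, so that the grid is the single table $G_{T+1}$. It gives
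$$e^{-\Delta}\le\Pr[\mathcal A]\le e^{-\gamma KM}.$$
Hence $\tau_T\ge\gamma$, which is a contradiction for large $M$. □
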